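# Sharp Thresholds for Efficient Estimation with Viscous Moreau Envelopes in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a likelihood must be smoothed, and how much it may be smoothed, to yield an efficient estimator under first-order regularity alone. The smoothers are the viscous Moreau envelopes, which have a step length $\lambda_n$ and a viscosity $\varepsilon_n$ and interpolate between the Moreau envelope and Gaussian convolution. We consider i.i.d. samples from identifiable regular models of fixed dimension $d\ge3$, with the true parameter interior to a compact convex set. For nonrandom $\lambda_n$ and $\varepsilon_n$, the minimizers of the envelope are efficient in every such model if and only if $\lambda_n$ is bounded away from zero, $n\varepsilon_n$ is bounded, and eventually $n\varepsilon_n\ge1-2/d$. More generally, we characterize all valid sequences when the $q$th powers of the scores are uniformly integrable and $2\le q<d$. When $n\varepsilon_n$ is bounded and at least $1-q/d$, and the steps are long enough, the envelope has a single critical point with probability tending to one, and proximal descent converges to it from every start. We also show that $d/(d-q)$ is the largest power of the likelihood for which the Bernstein–von Mises theorem holds throughout this class.

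**Key words.** Moreau Envelope, One-Step Estimator, Differentiability in Quadratic Mean, Power Posterior

**AMS subject classifications.** 62F12, 62F15, 65K10, 46E35

## 1. Introduction.

The Cramér–Rao bound involves only first derivatives of a model, but guarantees for optimizing a likelihood usually ask for much more. The extra assumptions exclude narrow irregularities of the objective, which carry almost no information and can still attract an optimization method. A natural alternative is to remove the irregularities by smoothing. Bassett and Deride [2] propose the Moreau envelope for this purpose and contrast it with the Gaussian convolution used in continuation methods. Their supporting result [2, Theorem 3.1 and Corollary 4.2] assumes that the objective is already locally strongly convex. This leaves open whether smoothing repairs a likelihood that is actually irregular.

In this paper we answer that question for the two-parameter family of envelopes which joins the two smoothers. Consider all identifiable regular models of a fixed dimension $d\ge3$, with the parameter constrained to a compact convex set. Nonrandom step lengths $\lambda_n$ and viscosities $\varepsilon_n$ give efficient minimizers in all of these models exactly when
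$$
n\varepsilon_n\ge 1-\frac2d\ \text{ for large }n,\qquad \sup_n n\varepsilon_n<\infty,\qquad \inf_n\lambda_n>0 .
$$
In particular the Moreau envelope, which has no viscosity, can fail. So can every schedule that approaches Gaussian convolution by letting $n\varepsilon_n\to\infty$. Our main result, Theorem 4.1, gives the corresponding characterization under a score moment of any order $q\in[2,d)$, with all boundary cases included. Necessity refers to the class as a whole, since a particular model may tolerate other choices. We do not characterize the case $q\ge d$, and we do not study the cost of the integrals that define the envelope.

The remainder of this section reviews regular models, viscous proximal methods, and earlier work. Section 2 proves a strengthened form of local asymptotic normality. Section 3 applies it to one-step estimators, global convergence, and a stopping condition. Section 4 states the characterization and proves sufficiency. Section 5 contains the counterexamples that prove necessity. Two lemmas are proved in the appendix.

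### 1.1. Regular Models.

Let $\mathcal O\subseteq\mathbb R^d$ be open. For $\theta\in\mathcal O$, let $p_\theta(x)$ be jointly measurable densities with respect to a $\sigma$-finite measure $\mu$, and put $s_\theta=\sqrt{p_\theta}$. We call the model *regular* if $\theta\mapsto s_\theta$ is injective and continuously Fréchet differentiable into $L^2(\mu)$, and $I_\theta=4\int\dot s_\theta\dot s_\theta^\top d\mu$ is nonsingular. This is the definition of [3] with identifiability added. It does not require $p_\theta(x)$ to be continuous or bounded in $\theta$. The derivative $\dot s_\theta$ vanishes almost everywhere on $\{s_\theta=0\}$. The score $\dot\ell_\theta=2\dot s_\theta/s_\theta$, taken to be zero on that set, has mean zero under $P_\theta$.

For $q\ge2$, let $\mathcal M_q$ be the class of regular models such that, for each compact $K\subset\mathcal O$,
$$
\lim_{t\to\infty}\ \sup_{\theta\in K}E_\theta\big[\|\dot\ell_\theta\|^q;\ \|\dot\ell_\theta\|>t\big]=0 .\tag{1.1}
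$$
The class $\mathcal M_2$ contains every regular model. To see this, let $\theta_j\to\theta$ and $t_j\to\infty$. Along a subsequence, the indicator of $\{2\|\dot s_{\theta_j}\|>t_js_{\theta_j}\}$ tends to zero almost everywhere on $\{s_\theta>0\}$. Meanwhile $\|\dot s_{\theta_j}\|^2$ converges in $L^1(\mu)$ to a function vanishing off that set, and (1.1) follows. A location family $g(x-\theta)$ with $\sqrt g\in W^{1,2}(\mathbb R^d)$ is regular, and it lies in $\mathcal M_q$ when $\int\|\nabla\log g\|^qg<\infty$.

Throughout, $2\le q<d$, the set $\Theta\subset\mathcal O$ is compact and convex, and $X_1,\dots,X_n$ are i.i.d. from $P_{\theta^*}$ with $\theta^*\in\operatorname{int}\Theta$. We write $L_n$ for the likelihood, $I=I_{\theta^*}$, and $\mathrm{Id}$ for the identity matrix. Define
$$
\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\dot\ell_{\theta^*}(X_i),\qquad \hat h_n=I^{-1}\Delta_n,\qquad \theta_h=\theta^*+\frac h{\sqrt n},\qquad\Theta_n=\sqrt n(\Theta-\theta^*).
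$$
An estimator $\hat\theta$ is *efficient* if $\sqrt n(\hat\theta-\theta^*)=\hat h_n+o_P(1)$. The local likelihood and its Gaussian approximation are
$$
Z_n(h)=\frac{L_n(\theta_h)}{L_n(\theta^*)}1_{\Theta_n}(h),\qquad G_n(h)=\exp\big(h^\top\Delta_n-\tfrac12h^\top Ih\big).
$$
They are related by Le Cam's theorem on local asymptotic normality.

**Theorem 1.1** ([19, Theorem 7.2]). *In a regular model, $\log Z_n(h_n)-\log G_n(h_n)=o_P(1)$ for every bounded nonrandom sequence $h_n$.*

Two quantities recur in our results:
$$
\alpha_*=\frac d{d-q},\qquad r_n=n^{-\frac{q-2}{2(d-q)}},\qquad\text{so that}\quad r_n^{d-q}=n^{1-q/2}.
$$
Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $a_n\gtrsim b_n$ when $\inf_na_n/b_n>0$.

### 1.2. Viscous Proximal Methods.

Let $\varphi_\sigma$ be the $N(0,\sigma^2\mathrm{Id})$ density. For $\lambda,\varepsilon>0$, the *viscous Moreau envelope* and *viscous proximal operator* of $f$ are
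$$
e_{\lambda,\varepsilon}f(x)=-\varepsilon\log\int e^{-f(y)/\varepsilon}\varphi_{\sqrt{\lambda\varepsilon}}(y-x)\,dy,\qquad \operatorname{prox}_f^{\lambda,\varepsilon}(x)=x-\lambda\nabla e_{\lambda,\varepsilon}f(x).
$$
The point $\operatorname{prox}_f^{\lambda,\varepsilon}(x)$ is the mean of the density proportional to the integrand. For bounded continuous $f$, the envelope tends to the Moreau envelope $\inf_y\{f(y)+\|y-x\|^2/(2\lambda)\}$ as $\varepsilon\to0$. As $\varepsilon\to\infty$ with $\lambda\varepsilon$ fixed, it tends to the Gaussian convolution of the continuation method [12]. These operators come from the Cole–Hopf transform, and their use in optimization is developed in [5, 13, 18]. A fixed scaling matrix, as in [2], can be absorbed by a linear change of parameter.

We take $f_n=-n^{-1}\log L_n$ on $\Theta$ and $f_n=\infty$ elsewhere. We abbreviate $e_n=e_{\lambda_n,\varepsilon_n}f_n$ and $T_n=\operatorname{prox}_{f_n}^{\lambda_n,\varepsilon_n}$, where $\lambda_n$ and $\varepsilon_n$ are nonrandom. It is convenient to work with the *power* and the *local bandwidth*
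$$
\alpha_n=\frac1{n\varepsilon_n},\qquad\sigma_n=\sqrt{n\lambda_n\varepsilon_n},\qquad\text{so that}\quad\lambda_n=\alpha_n\sigma_n^2 .
$$
We often omit their subscripts. For $\Gamma\ge0$ put
$$
\Phi[\Gamma](\xi)=\frac1\alpha\log\int\Gamma(h)^\alpha\varphi_\sigma(h-\xi)\,dh .\tag{1.2}
$$
Then $e_n(\theta_\xi)=f_n(\theta^*)-n^{-1}\Phi[Z_n](\xi)$. When $0<\int Z_n^\alpha<\infty$, the envelope is smooth and attains its minimum, and its critical points are the fixed points of $T_n$.

Several lines of earlier work bear on these estimators. Le Cam [10] studied maximum likelihood under differentiability in quadratic mean, chiefly for a scalar parameter. Ibragimov and Has'minskii [8] make Theorem 1.1 uniform in $h$ using moments of order greater than $d$. We borrow their device of combining a root of the likelihood with a change of measure. Sobolev embedding is applied to likelihood fields in the same range of exponents in [20].

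The power $\alpha=1$ corresponds to Bayes estimators, whose efficiency under differentiability in quadratic mean and a testing condition is classical [19, Chapter 10]. Our use of tests comes from that theory. Ionides [9] shows that a smoothed likelihood estimator can be efficient under weaker conditions than the maximum likelihood estimator. Other powers occur in Laplace-type estimation [6], data cloning [11], and power posteriors [1, 14, 15]. The asymptotic theory in [1, 6, 14, 15] assumes a locally uniform quadratic expansion of the objective, or more. We make no such assumption, and to our knowledge the thresholds below have not been identified in this literature.

## 2. The Local Likelihood.

Theorem 1.1 concerns one point at a time. Our first result makes it uniform over the whole parameter set, apart from a remainder whose size is controlled in an integral norm.

**Theorem 2.1.** *For a model in $\mathcal M_q$ there is $a>0$ such that $\sup_he^{a\|h\|^2}G_n(h)=O_P(1)$ and, for each $\delta\in(0,1)$, the function*
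$$
R_n(h)=\big(e^{a\|h\|^2}|Z_n(h)-G_n(h)|-\delta\big)_+
$$
*satisfies $\|R_n\|_{L^{\alpha_*}(\mathbb R^d)}=o_P(r_n^{d-q})$.*

We split the score into a moderate part, which has moments of all orders, and a rare large part. The following deterministic lemma shows that the size of the remainder is governed by the second part. It is proved in the appendix.

**Lemma 2.2.** *Given $K\ge1$ and $\delta\in(0,1)$, there are $\delta'>0$ and $C$ with the following property. Let $F\in W^{1,1}(\mathbb R^d)$ be nonnegative with compact support, and let $V:\mathbb R^d\to[0,K]$ be $K$-Lipschitz. Suppose that $\|\nabla F\|\le F(A+B)$ for some functions $A,B\ge0$, and that*
$$
\int F(1+A^{2d})\le K,\qquad\int\min\{|F-V|,1\}\le\delta' .
$$
*Then $\|(|F-V|-\delta)_+\|_{\alpha_*}\le C\int FB^q$.*

*Proof of Theorem 2.1.* We first show that the likelihood is weakly differentiable. A continuously differentiable map into $L^2(\mu)$ can be integrated by parts against a test function on $\mathcal O$. Do this for a countable dense family of test functions and apply Fubini's theorem. It follows that, for almost every $x$, the function $\theta\mapsto s_\theta(x)$ lies in $W^{1,2}_{\rm loc}(\mathcal O)$, with gradient a jointly measurable version of $\dot s_\theta(x)$. The same argument applies to the $n$-fold product model. After squaring we have, almost surely,
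$$
L_n\in W^{1,1}_{\rm loc}(\mathcal O),\qquad\nabla L_n(\theta)=L_n(\theta)\sum_{i=1}^n\dot\ell_\theta(X_i).\tag{2.1}
$$

Next we construct a test. Fix a Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that equals one on $\Theta$ and has compact support $\Theta'\subset\mathcal O$. There is a bounded vector-valued statistic $\psi$ with
$$
\|E_\theta\psi-E_{\theta^*}\psi\|\ge c\|\theta-\theta^*\|\qquad(\theta\in\Theta').
$$
Indeed, if $\dot\ell_{\theta^*}$ is truncated at a high enough level, its mean has a nonsingular derivative at $\theta^*$. This handles a neighborhood of $\theta^*$. By identifiability and compactness, finitely many indicator functions handle the rest of $\Theta'$. Let
$$
\Omega_n=\Big\{\Big\|\sum_i(\psi(X_i)-E_{\theta^*}\psi)\Big\|\le M\sqrt n,\ \ \|\Delta_n\|\le M\Big\}.
$$
For large $M$ its probability is close to one, uniformly in $n$. Hoeffding's inequality applied to $X_2,\dots,X_n$ gives
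$$
P_{\theta_h}(\Omega_n\mid X_1)\le Ce^{-4a\|h\|^2}\qquad(\theta_h\in\Theta'),\tag{2.2}
$$
where $C$ depends on $M$ but $a>0$ does not. Decrease $a$ so that $4a\le\lambda_{\min}(I)$. On $\Omega_n$, the function $V=e^{a\|h\|^2}G_n$ is then at most $e^{M\|h\|-a\|h\|^2}$, and its Lipschitz constant is bounded.

We will apply Lemma 2.2 to $V$ and
$$
F(h)=\chi(\theta_h)^{2d}e^{a\|h\|^2}L_n(\theta_h)/L_n(\theta^*).
$$
Put $Y_i=n^{-1/2}\dot\ell_{\theta_h}(X_i)$ and $S=\sum_iY_i1\{\|Y_i\|\le1\}$. By (2.1), the gradient bound in the lemma holds with
$$
A=\|S\|+2a\|h\|+\frac{2d\,\|\nabla\chi(\theta_h)\|}{\sqrt n\,\chi(\theta_h)},\qquad B=\sum_i\|Y_i\|1\{\|Y_i\|>1\},
$$
where both are set to zero when $\chi(\theta_h)=0$. To estimate the integrals we use the change of measure inequality $E_{\theta^*}[U L_n(\theta)/L_n(\theta^*)]\le E_\theta U$, valid for $U\ge0$.

Under $P_{\theta_h}$, the summands of $S$ are bounded by one. The total variance of $S$ is at most $\operatorname{tr}I_{\theta_h}$, and because scores are centered, so is the norm of its mean. By Bernstein's inequality every moment of $S$ is bounded uniformly in $n$ and $h$. The Cauchy–Schwarz inequality and (2.2) give
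$$
E\Big[1_{\Omega_n}\int F(1+A^{2d})\Big]\le C\int(1+\|h\|^{2d})e^{-a\|h\|^2}dh\le C.\tag{2.3}
$$

Let $N$ count the indices with $\|Y_i\|>1$. Under $P_{\theta_h}$ it is binomial with mean at most $\operatorname{tr}I_{\theta_h}$, so its moments given $X_1$ are bounded. We have $B^q\le N^{q-1}\sum_i\|Y_i\|^q1\{\|Y_i\|>1\}$. Use symmetry, condition on $X_1$, and apply Cauchy–Schwarz and (2.2) to obtain
$$
E_{\theta_h}[B^q1_{\Omega_n}]\le Ce^{-2a\|h\|^2}\,nE_{\theta_h}\big[\|Y_1\|^q;\|Y_1\|>1\big].
$$
By (1.1) it follows that
$$
E\Big[1_{\Omega_n}\int FB^q\Big]=o(n^{1-q/2}).\tag{2.4}
$$

Finally, $E[1_{\Omega_n}\min\{|F(h)-V(h)|,1\}]$ tends to zero for each $h$ by Theorem 1.1. It is at most $Ce^{-c\|h\|^2}$ by (2.2) and the bound on $V$. Its integral therefore tends to zero.

By Markov's inequality and (2.3), the hypotheses of Lemma 2.2 hold with probability arbitrarily close to one when $M$, then $K$, then $n$ are large. The lemma and (2.4) give $\|(|F-V|-\delta)_+\|_{\alpha_*}=o_P(n^{1-q/2})$. This function equals $R_n$ on $\Theta_n$. Off $\Theta_n$ we have $R_n=(V-\delta)_+$, which vanishes on $\Omega_n$ for large $n$. ∎

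**Corollary 2.3.** *Consider a model in $\mathcal M_q$, and let $0<\underline\alpha\le\alpha_n\le\alpha_*$. With $b=a\underline\alpha/2$,*
$$
\int e^{b\|h\|^2}\,|Z_n^{\alpha_n}-G_n^{\alpha_n}|\,dh=o_P(1).
$$

*Proof.* Put $F=e^{a\|h\|^2}Z_n$ and $V=e^{a\|h\|^2}G_n$, and work on an event where $V\le K$. Where $|F-V|\le2\delta$, we have $|F^\alpha-V^\alpha|\le\omega(\delta)$, with $\omega(\delta)\to0$ as $\delta\to0$ uniformly in $\alpha\in[\underline\alpha,\alpha_*]$. Elsewhere $R_n\ge\delta$, and so $|F^\alpha-V^\alpha|\le C_\delta R_n^{\alpha_*}$. The integral is therefore at most $\omega(\delta)\int e^{-b\|h\|^2}dh+C_\delta\int R_n^{\alpha_*}$. Let $n\to\infty$ and then $\delta\to0$. ∎

## 3. Viscous Proximal Descent.

We now consider algorithms applied to the envelope. The next theorem gives one-step estimators of the kind studied in [2], without convexity or second derivatives of the likelihood and without discretizing the starting point. It also shows that long steps remove every spurious critical point.

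**Theorem 3.1.** *Consider a model in $\mathcal M_q$. Assume that $0<\underline\alpha\le\alpha_n\le\alpha_*$ and $\inf_n\lambda_n>0$. Let $\hat\theta_{init}$ be any $\sqrt n$-consistent estimator of $\theta^*$.*

*(a) The Newton step $\hat\theta_{init}-\nabla^2e_n(\hat\theta_{init})^{-1}\nabla e_n(\hat\theta_{init})$ is efficient.*

*(b) There is a constant $K$, depending only on the model, $q$, $\Theta$, $\theta^*$ and $\underline\alpha$, such that the following holds when $\lambda_n\ge2K$. With probability tending to one, $e_n$ has exactly one critical point $\hat\theta$, and*
$$
\|T_n(x)-\hat\theta\|\le\frac K{\lambda_n}\|x-\hat\theta\|\qquad\text{for all }x\in\mathbb R^d.\tag{3.1}
$$
*The estimator $\hat\theta$ is efficient.*

*(c) If $\lambda_n\to\infty$, the proximal step $T_n(\hat\theta_{init})$ is efficient.*

*Proof.* Put $\kappa=1/\lambda_n$, which is bounded, and define
$$
\Psi(t)=\log\int Z_n(h)^\alpha e^{\alpha t^\top h-\alpha\kappa\|h\|^2/2}\,dh,\qquad m(t)=\alpha^{-1}\nabla\Psi(t).
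$$
In the local coordinate $\xi=\sqrt n(x-\theta^*)$, the map $T_n$ is $\xi\mapsto m(\kappa\xi)$. Here $m(t)$ is the mean of the normalized integrand, and its Jacobian $Dm(t)$ is $\alpha$ times the covariance. Corollary 2.3 lets us replace $Z_n$ by $G_n$ in these moments. Hence, uniformly on bounded sets of $t$,
$$
m(t)=(I+\kappa\,\mathrm{Id})^{-1}(\Delta_n+t)+o_P(1),\qquad Dm(t)=(I+\kappa\,\mathrm{Id})^{-1}+o_P(1).\tag{3.2}
$$

In local coordinates the Newton step is $\xi-(\mathrm{Id}-\kappa Dm(\kappa\xi))^{-1}(\xi-m(\kappa\xi))$. Write $H=(I+\kappa\,\mathrm{Id})^{-1}I$, which has a bounded inverse. By (3.2),
$$
\xi-m(\kappa\xi)=H(\xi-\hat h_n)+o_P(1),\qquad \mathrm{Id}-\kappa Dm(\kappa\xi)=H+o_P(1).
$$
This proves (a).

For (b) we also need to control large $t$. Corollary 2.3 gives $\int e^{b\|h\|^2}Z_n^\alpha=O_P(1)$, so $\Psi(t)\le O_P(1)+\alpha^2\|t\|^2/(4b)$. Restricting the integral to the unit ball gives $\Psi(t)\ge-O_P(1)-\alpha\|t\|$. The $O_P(1)$ terms do not depend on $t$. By convexity,
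$$
\alpha\|m(t)\|\,\|t\|\le\sup_{\|u\|\le2\|t\|}\Psi(u)-\Psi(t)\le O_P(1)+\alpha\|t\|+\alpha^2\|t\|^2/b .\tag{3.3}
$$
Set $K=\max\{2\|I^{-1}\|,\,4+2\alpha_*/b\}$. We claim that for each $L$, with probability tending to one,
$$
\|m(t)-m(t_0)\|\le K\|t-t_0\|\qquad\text{for all }t\in\mathbb R^d,\ \|t_0\|\le L.\tag{3.4}
$$
Choose $R\ge2L$ large. By (3.2) and (3.3), with probability close to one, every $\|t\|\ge R$ satisfies $\|m(t)\|\le(1+\alpha_*/b)\|t\|$ and $\|m(t_0)\|\le\|t\|$. Since $\|t\|\le2\|t-t_0\|$, this gives (3.4) for such $t$. For $\|t\|\le R$, the Jacobian in (3.2) gives (3.4). The constant $K$ does not depend on $R$, so the claim follows.

A critical point exists because $e_n$ attains its minimum. Let $\hat\xi=m(\kappa\hat\xi)$ be any critical point, and suppose $K\kappa\le1/2$. By (3.2), $m(\kappa\hat h_n)=\hat h_n+o_P(1)$. Thus (3.4) with $t_0=\kappa\hat h_n$ gives
$$
\|\hat\xi-\hat h_n\|\le\tfrac12\|\hat\xi-\hat h_n\|+o_P(1),
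$$
which is efficiency. Now (3.4) with $t_0=\kappa\hat\xi$ gives (3.1), and (3.1) implies uniqueness. Part (c) follows from (3.1). ∎

### 3.1. Stopping Condition.

In the setting of Theorem 3.1(b), inequality (3.1) gives $\|x-\hat\theta\|\le2\|T_n(x)-x\|$. Consequently
$$
\|T_n(x)-\hat\theta\|\le\|T_n(x)-x\|\qquad\text{for all }x.
$$
Proximal descent may therefore be started anywhere and stopped at the first step shorter than a tolerance of order $o(n^{-1/2})$. The result is efficient. From any point of $\Theta$, a tolerance $1/n$ is met within $O(\log n)$ steps, with probability tending to one. This is a counterpart of [2, Proposition 2.4] that needs neither strong convexity nor a Lipschitz gradient.

## 4. The Viscous Envelope as a Statistical Smoother.

We say that *the minimizers of $e_n$ are efficient* if $e_n$ is finite with probability tending to one, and the supremum of $\|\sqrt n(\hat\theta-\theta^*)-\hat h_n\|$ over its minimizers $\hat\theta$ is $o_P(1)$. The following is our main result.

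**Theorem 4.1.** *Let $2\le q<d$, and let $\lambda_n,\varepsilon_n>0$ be nonrandom. The minimizers of $e_n$ are efficient for every model in $\mathcal M_q$, every compact convex $\Theta$, and every $\theta^*\in\operatorname{int}\Theta$ if and only if all of the following hold.*

*(i) $\alpha_n\le d/(d-q)$ for all large $n$.*

*(ii) $\sigma_n\gtrsim r_n$.*

*(iii) $\alpha_n\gtrsim r_n^d\min\{1,\sigma_n\}^{qd/(d-q)}$.*

*(iv) $\min\{\sigma_n^2,1/\alpha_n\}$ is bounded.*

*If one of them fails, there is a model in $\mathcal M_q$, with positive densities that are continuously differentiable in $\theta$, in which no choice of minimizers is $\sqrt n$-consistent at some $\theta^*$.*

Each condition excludes one mechanism of failure. Condition (i) protects against tall, thin spikes in the likelihood. Condition (ii) protects against spikes as wide as the kernel. It says that a continuation method must not shrink its bandwidth $\sqrt{\lambda_n\varepsilon_n}$ below the order $n^{-(d-2)/(2(d-q))}$. Condition (iii) protects against small holes in which the likelihood nearly vanishes, and (iv) protects against bias.

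When $q=2$ we have $r_n=1$. Conditions (ii) and (iii) then say that $\sigma_n$ and $\alpha_n$ are bounded below, which implies (iv). This gives the statement in the introduction.

**Corollary 4.2.** *Let $d\ge3$. The minimizers of $e_n$ are efficient for every regular model, $\Theta$ and $\theta^*$ if and only if $\inf_n\lambda_n>0$, $\sup_nn\varepsilon_n<\infty$, and $n\varepsilon_n\ge1-2/d$ for all large $n$.*

Theorem 2.1 controls the spikes. The holes are controlled by the next lemma, which is proved in the appendix.

**Lemma 4.3.** *Consider a model in $\mathcal M_q$. Let $\sigma_n$ be bounded, fix $\xi\in\mathbb R^d$, and put*
$$
\mathcal H_n=\{h\in\Theta_n:\ p_{\theta_h}(X_i)\le p_{\theta^*}(X_i)/4\ \text{ for some }i\le n\}.
$$
*Then*
$$
\int_{\mathcal H_n}\varphi_\sigma(h-\xi)\,dh=o_P(r_n^d\sigma^{q\alpha_*}),\qquad
\int_{\Theta_n\setminus\mathcal H_n}\Big(\log\frac{G_n}{Z_n}\Big)_+\varphi_\sigma(h-\xi)\,dh=o_P(1).
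$$

*Proof of sufficiency in Theorem 4.1.* By passing to subsequences, we may assume that $\sigma_n\to\infty$ or that $\sigma_n$ is bounded. In the first case, (iv) bounds $\alpha_n$ below. Then $\lambda_n\to\infty$, and Theorem 3.1(b) applies.

Assume now that $\sigma_n$ is bounded, so that $\lambda_n$ is bounded too. We may work on the event $\|\Delta_n\|\le M$. A Gaussian integral gives
$$
\Phi[G_n](\xi)=\Phi[G_n](\hat h_n)-\tfrac12(\xi-\hat h_n)^\top(I^{-1}+\lambda_n\mathrm{Id})^{-1}(\xi-\hat h_n).\tag{4.1}
$$
By Jensen's inequality, $\Phi[G_n]$ is bounded below on bounded sets. We compare $\Phi[Z_n]$ with this quadratic. Let $\pi_\xi^\Gamma$ be the probability density proportional to the integrand in (1.2).

We begin with upper bounds. Fix $\delta\in(0,1)$. Put $\Gamma_1=G_n+\delta e^{-a\|h\|^2}$ and $\Gamma_2=Ke^{-a\|h\|^2}$, with $K$ large enough that $\Gamma_1\le\Gamma_2$ for every such $\delta$. The definition of $R_n$ gives $Z_n\le\Gamma_j(1+R_n/\delta)$ for $j=1,2$. Since $\alpha\le\alpha_*$ and $\alpha_*>1$,
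$$
\Phi[Z_n](\xi)-\Phi[\Gamma_j](\xi)\le\log\|1+R_n/\delta\|_{L^{\alpha_*}(\pi_\xi^{\Gamma_j})}\le\delta^{-1}\big\|\pi_\xi^{\Gamma_j}\big\|_\infty^{1/\alpha_*}\|R_n\|_{\alpha_*}.
$$
Whenever $\pi_\xi^{\Gamma_j}\le C\sigma^{-d}$, Theorem 2.1 shows that the right side is $o_P((r_n/\sigma)^{d-q})$. By (ii) this is $o_P(1)$.

The density $\pi_\xi^{\Gamma_2}$ is Gaussian with variance $(\sigma^{-2}+2a\alpha)^{-1}\ge c\sigma^2$, so the bound applies for all $\xi$. Evaluating $\Phi[\Gamma_2]$ gives
$$
\Phi[Z_n](\xi)\le\log K-\frac{a\|\xi\|^2}{1+2a\lambda_n}+o_P(1)\quad\text{uniformly on }\mathbb R^d.\tag{4.2}
$$
For $\|\xi\|\le L$, both $\pi_\xi^{\Gamma_1}$ and $\pi_\xi^{G_n}$ are at most $C\varphi_\sigma(\cdot-\xi)$, with $C$ independent of $\delta$. Jensen's inequality under $\pi_\xi^{\Gamma_1}$ gives
$$
\Phi[\Gamma_1](\xi)-\Phi[G_n](\xi)\le C\int\log(1+\delta/G_n)\,\varphi_\sigma(h-\xi)\,dh\le C\int\log\big(1+\delta e^{C(1+\|y\|^2)}\big)\varphi_1(y)\,dy .
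$$
The last expression tends to zero with $\delta$. Hence, for each $L$,
$$
\sup_{\|\xi\|\le L}\big(\Phi[Z_n](\xi)-\Phi[G_n](\xi)\big)\le o_P(1).\tag{4.3}
$$

For a lower bound, fix $\xi$. Condition (iii) gives $\alpha\gtrsim r_n^d\sigma^{q\alpha_*}\ge(\sigma/\sqrt n)^{q\alpha_*}$. Therefore
$$
\int_{\Theta_n^c}\varphi_\sigma(h-\xi)\,dh\le Ce^{-cn/\sigma^2}=o(\alpha).\tag{4.4}
$$
On $\Theta_n\setminus\mathcal H_n$ we use $(Z_n/G_n)^\alpha\ge1-\alpha(\log(G_n/Z_n))_+$, and elsewhere we use $Z_n\ge0$. Lemma 4.3, condition (iii), and (4.4) yield $\int(Z_n/G_n)^\alpha\pi_\xi^{G_n}\ge1-o_P(\alpha)$. Equivalently,
$$
\Phi[Z_n](\xi)\ge\Phi[G_n](\xi)-o_P(1).\tag{4.5}
$$

By (4.2) and (4.5) at $\xi=0$, all maximizers $\hat\xi$ of $\Phi[Z_n]$ lie in a fixed ball, outside an event of vanishing probability. Enlarge the ball to contain $\hat h_n$ and take a finite $\eta$-net of it. Let $\xi'$ be the net point nearest to $\hat h_n$. By (4.3), maximality, and (4.5),
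$$
\Phi[G_n](\hat\xi)\ge\Phi[Z_n](\xi')-o_P(1)\ge\Phi[G_n](\xi')-o_P(1).
$$
Now (4.1) gives $\|\hat\xi-\hat h_n\|^2\le C\eta^2+o_P(1)$. Since $\eta$ is arbitrary, the minimizers of $e_n$ are efficient. ∎

Necessity follows from Propositions 5.1 and 5.2 below. The threshold in (i) also has a Bayesian form.

**Corollary 4.4.** *Let $2\le q<d$ and fix $\alpha>0$. Let $\Pi_n$ be the power posterior for $h$ under the uniform prior on $\Theta$, that is, the law with density proportional to $Z_n^\alpha$. The total variation distance between $\Pi_n$ and $N(\hat h_n,(\alpha I)^{-1})$ is $o_P(1)$ for every model in $\mathcal M_q$, every $\Theta$ and every $\theta^*$ if and only if $\alpha\le d/(d-q)$.*

*Proof.* Sufficiency is Corollary 2.3. Necessity is shown in Section 5.2. ∎

Thus Bayes' rule, $\alpha=1$, is the largest power that is valid for all regular models in all dimensions $d\ge3$. Using two copies of the data, as in data cloning, is valid for $d=3,4$ and can fail for $d\ge5$.

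## 5. Counterexamples & Examples.

In this section $\Theta$ is the closed unit ball. The first three counterexamples are perturbations of the multivariate Cauchy location family. As with the false maxima of the univariate Cauchy likelihood [16], a single extreme observation is responsible.

**Proposition 5.1.** *Assume one of the following.*

*(A) Condition (i) of Theorem 4.1 fails.*

*(B) Conditions (i) and (iii) hold, and (ii) fails.*

*(C) Condition (iv) holds, and (iii) fails.*

*Then there are a positive $C^\infty$ density $g$ with $\int\|\nabla\log g\|^qg<\infty$, sequences $n_k,D_k\to\infty$, and constants $\rho,p_0>0$ with the following property. In the model $g(x-\theta)$, for each $\theta^*$ with $0<\|\theta^*\|<1$ and all large $k$, with probability at least $p_0$, every minimizer of $e_{n_k}$ satisfies $\sqrt{n_k}\|\hat\theta-\theta^*\|\ge\rho D_k/2$.*

The proof occupies Sections 5.1–5.4.

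### 5.1. Perturbing the Cauchy Distribution.

Let $g_1\propto(1+\|x\|^2)^{-(d+1)/2}$ be the Cauchy density. Fix a smooth, radially nonincreasing function $\beta$ that equals one on the unit ball and vanishes outside the ball of radius two. A *pattern* is a function
$$
w(h)=\Big(1+t\sum_{z\in\Lambda+D\mathbb Z^d}\beta\big((h-z)/s\big)\Big)^d .
$$
Here $t>-1$, $0<s\le1$, $D\ge20$, and $\Lambda=-\Lambda$ is a $4s$-separated set of $N$ points in the ball of radius $D/4$.

Given $n\ge D^4$, tile $\mathbb R^d$ by cubes of side $D/\sqrt n$ centered on $(D/\sqrt n)\mathbb Z^d$. Let $v(x)=w(\sqrt nx)$ on the tiles contained in $[n,2n]^d$, and let $v=1$ elsewhere. Then $v$ is smooth and positive. Define its *cost* as
$$
\gamma=(1+|t|)^dN(s/r_n)^{d-q}.
$$
The function $v$ has at most $Nn^{3d/2}$ bumps, each of radius $2s/\sqrt n$, and $g_1\le Cn^{-d-1}$ on all of them. On a bump, $v\le(1+|t|)^d$ and $\|\nabla\log v\|^qv\le C(1+|t|)^d(\sqrt n/s)^q$. Since $q\ge2$, it follows that
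$$
\int\|\nabla\log v\|^q\,v\,g_1\le C\gamma,\qquad\int|v-1|\,g_1\le C\gamma/n.\tag{5.1}
$$

We choose such functions $v_1,v_2,\dots$ recursively, with $D_k\ge k$, $n_k\ge n_{k-1}^2$, and costs $\gamma_k\le2^{-k}\gamma_0$. Define the densities
$$
g_k\propto g_1\prod_{j<k}v_j,\qquad g\propto g_1\prod_{j\ge1}v_j .
$$
The supports of the $v_j-1$ are disjoint and tend to infinity, so $g$ is smooth and positive. Take $\gamma_0$ small. By (5.1), the normalizing constants lie in $[1/2,2]$ and $\|g_k-g_1\|_1\le1/10$. The Cauchy score is bounded, so the $q$th score moments of $g$ and of all the $g_k$ have a common bound. Also $n_k\|g-g_k\|_1\to0$. At sample size $n=n_k$, we may therefore compute probabilities as if the errors $Y_i=X_i-\theta^*$ had density $g_k$.

Suppose $g_k$ has been chosen. Put
$$
Z^0(h)=\prod_{i=1}^n\frac{g_k(Y_i-h/\sqrt n)}{g_k(Y_i)},\qquad J(u)=\int g_k(x)\log\frac{g_k(x)}{g_k(x-u)}\,dx.
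$$
The characteristic function of $g_k$ has modulus at least $e^{-1}-1/10$ on the unit sphere. Testing at frequency $u/\|u\|$ and applying Pinsker's inequality gives $J(u)\ge c\|u\|^2$ for $\|u\|\le2$, with $c$ independent of $k$. All derivatives of $\log g_k$ of positive order are bounded. Hence $J$ has a bounded Hessian. Its value at zero is the Fisher information of $g_k$, which is bounded independently of $k$.

The gradient of $\log Z^0(h)+nJ(h/\sqrt n)$ is a centered, normalized empirical process indexed by $u=h/\sqrt n$. Each of its derivatives in $u$ has a second moment bounded uniformly in $u$ and $n$. By Sobolev embedding, its supremum over $\|u\|\le2$ has expectation bounded in $n$.

Combining these facts, there are constants $c_0\le1\le C_0$ independent of $k$, and $M\ge1$ depending only on $k$ and $g_k$, such that with probability at least $1-1/k$,
$$
\begin{aligned}
-M(1+\|h\|^2)\le\log Z^0(h)&\le M-c_0\|h\|^2&&(\|h\|\le2\sqrt n),\\
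\log Z^0(h)&\ge-M-C_0\|h\|^2&&(\|h\|\le D).
\end{aligned}\tag{5.2}
$$
The second line requires $n$ to be large in terms of $g_k$ and $D$.

Fix $\rho\in(0,1/40]$ with $18C_0\rho^2\le c_0/16$. Consider the event that exactly one $Y_i$ has norm above $n/2$, that this $Y_i$ lies in $[n+3,2n-3]^d$, and that $\sqrt nY_i$ is congruent modulo $D\mathbb Z^d$ to a point $z_0$ with
$$
\rho D\le\|z_0\|\le2\rho D .
$$
For large $n$, a given error exceeds $n/2$ in norm with probability at most $C/n$. It meets the last two requirements with probability at least $c/n$. The event therefore has probability at least $2p_0$, for some $p_0>0$ independent of $k$.

On this event only that one observation meets a factor $v_j$ with $j\ge k$ as $\theta$ ranges over $\Theta$, and it meets only $v_k$. Thus, up to a constant factor which we discard,
$$
Z_n(h)=Z^0(h)\,w(h-z_0)\qquad(h\in\Theta_n).\tag{5.3}
$$
In each case below we first take $D$ large in terms of $k$ and $M$. We then take $n$ large along a suitable subsequence. Since $D_k/\sqrt{n_k}\to0$, the ball $\|h\|\le D$ lies in $\Theta_n$ for large $k$. It remains to find a pattern of arbitrarily small cost for which (5.2) and (5.3) force all maximizers of $\Phi[Z_n]$ to have norm at least $\rho D/2$.

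### 5.2. Too Little Viscosity.

In case (A), choose $n$ with $\alpha=\alpha_n>\alpha_*$. Let $\Lambda=\{0\}$ and $(1+t)^d=e^{D^2}s^{-d/\alpha}$. The cost is $e^{D^2}s^{d-q-d/\alpha}r_n^{q-d}$. The exponent of $s$ is positive, so we can make the cost small by choosing $s$ last.

Put $k_\sigma(y)=e^{-\|y\|^2/(2\sigma^2)}$ and $\omega=(1+t\beta(\cdot/s))^{d\alpha}-1$. Both are radially nonincreasing, so $W=\int\omega k_\sigma$ is the maximum of their convolution. Moreover,
$$
W\ge c\,e^{\alpha D^2}s^{-d}\min\{s,\sigma\}^d\ge c\,e^{\alpha D^2}\min\{1,\sigma\}^d .
$$
Let $\nu_\xi$ be the measure with density $Z_n(h)^\alpha k_\sigma(h-\xi)$. We have $w^\alpha=1+\sum_{j\in\mathbb Z^d}\omega(\cdot-Dj)$. Using (5.2) and $\alpha\ge1$, for every $\xi$ and large $D$,
$$
\begin{aligned}
\int_{\|h-z_0\|>2}\|h-z_0\|\,d\nu_\xi&\le CDe^{\alpha M}\min\{1,\sigma\}^d+W\sum_{j\ne0}2D\|j\|e^{\alpha(M-c_0D^2\|j\|^2/4)}\\
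&\le We^{-\alpha c_0D^2/8}.
\end{aligned}\tag{5.4}
$$
On the ball $\|h-z_0\|\le2$ we have $\log Z^0\ge-10C_0\rho^2D^2$. Hence
$$
\nu_\xi(\mathbb R^d)\ge We^{-\alpha c_0D^2/16}\tag{5.5}
$$
holds at $\xi=z_0$, and therefore at every maximizer of $\Phi[Z_n]$. By (5.4), whenever (5.5) holds, the mean of the normalized measure $\nu_\xi$ is within distance three of $z_0$. A maximizer is equal to this mean, so its norm is at least $\rho D-3$. This proves case (A).

The argument has three further consequences.

First, take $k_\sigma\equiv1$. Then (5.4) and (5.5) show that the power posterior puts most of its mass within distance two of $z_0$. Since $\|z_0\|\to\infty$ while $\hat h_n=O_P(1)$, this proves necessity in Corollary 4.4.

Second, suppose $\lambda_n\ge1$ and $\|\xi\|\le\rho D$. Then $k_\sigma(h-\xi)\ge e^{-8\alpha\rho^2D^2}$ for $\|h-z_0\|\le2$, so (5.5) holds at $\xi$. A single proximal step thus destroys the $\sqrt n$-consistency of its starting point, and the bound $\alpha_*$ in Theorem 3.1(c) is sharp.

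Third, take $(1+t)^d=e^{D^2}$ with $s$ small. By (5.2), the maximizers of (5.3) are within distance two of $z_0$. These are the minimizers of the ordinary Moreau envelope for every step length. The case $\varepsilon_n=0$ therefore fails as well.

### 5.3. Too Little Bandwidth.

In case (B), choose a subsequence with $\sigma/r_n\to0$. Let $\Lambda=\{0\}$, $s=\sigma$, and $(1+t)^d=e^{D^3}$. For fixed $D$, the cost $e^{D^3}(\sigma/r_n)^{d-q}$ tends to zero.

As in (4.4), the kernel centered at $z_0$ has mass $o(\alpha)$ outside $\Theta_n$. It gives a fixed positive mass to the ball of radius $\sigma$ about $z_0$, where $\log w(h-z_0)=D^3$. Jensen's inequality on $\Theta_n$ and (5.2) give
$$
\Phi[Z_n](z_0)\ge cD^3-CMD^2-1 .
$$
Now let $\|\xi\|\le\rho D/2$. The bumps are at distance at least one from $\xi$, so their kernel mass is at most $d\sigma^2$. Convexity in the exponent and $\alpha\le\alpha_*$ give $w^\alpha\le1+\alpha e^{\alpha_*D^3}$. Therefore
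$$
\Phi[Z_n](\xi)\le M+d\sigma^2e^{\alpha_*D^3}\le M+1
$$
for large $n$. For large $D$, such a point $\xi$ is not a maximizer. This proves case (B).

### 5.4. Too Much Viscosity.

In case (C), choose a subsequence along which the ratio of the two sides of (iii) tends to zero. Then $\alpha\to0$, so (iv) shows that $\sigma$ is bounded. Consequently $\alpha/(r_n^d\sigma^{q\alpha_*})\to0$. Let
$$
\Lambda=\sigma\mathbb Z^d\cap\{\|z\|\le D/4\},\qquad s=\sigma(\alpha D^3)^{1/d},\qquad1+t=e^{-1/\alpha}.
$$
For large $n$ we have $s\le\min\{1,\sigma/4\}$, so this is a pattern. Since $N\le C(D/\sigma)^d$, its cost is at most $C_D\big(\alpha/(r_n^d\sigma^{q\alpha_*})\big)^{1/\alpha_*}$, which tends to zero. The bumps are now holes. We have $w\le1$ everywhere, and $w^\alpha\le1/2$ within distance $s$ of each center.

Let $m(\xi)=\int_{\Theta_n}\varphi_\sigma(h-\xi)\,dh$. If $\|\xi\|\le\rho D$, some hole is centered within $\sigma\sqrt d$ of $\xi$. The ball of radius $s$ about that center has kernel mass at least $c(s/\sigma)^d=c\alpha D^3$. For $\alpha M\le1$, (5.2) gives
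$$
e^{\alpha\Phi[Z_n](\xi)}\le m(\xi)+2\alpha M-c\alpha D^3 .
$$

Compare this with $\xi_1=-(D/2)\theta^*/\|\theta^*\|$. The centers of the holes are $\sigma$-separated and lie at distance at least $D/5$ from $\xi_1$. The total kernel mass of the holes is then at most $C\alpha D^3e^{-cD^2}\le\alpha$. Off the holes, $Z_n^\alpha\ge1-\alpha M(1+\|h\|^2)$ on $\Theta_n$. Hence
$$
e^{\alpha\Phi[Z_n](\xi_1)}\ge m(\xi_1)-\alpha-C\alpha MD^2 .
$$
The point $\xi_1$ is closer than $\xi$ to the center $-\sqrt n\theta^*$ of the ball $\Theta_n$. Thus $m(\xi_1)\ge m(\xi)$, and for large $D$ the point $\xi$ is not a maximizer. This proves case (C) and completes the proof of Proposition 5.1. ∎

### 5.5. Too Much of Both.

**Proposition 5.2.** *If condition (iv) fails, there is a model $N(\tau(\theta),\mathrm{Id})$ in $\mathcal M_q$ in which no choice of critical points of $e_n$ is $\sqrt n$-consistent at $\theta^*=u/2$, where $u=(1,0,\dots,0)$.*

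*Proof.* Put $l_n=\min\{\sigma_n,\alpha_n^{-1/2},\sqrt n/10\}$. Since (iv) fails, we can pass to a subsequence with $\sum_nl_n^{-1/2}\le1/2$. Define $\omega$ and $\tau$ by
$$
\omega(0)=0,\qquad\omega'(t)=\sum_nl_n^{-1/2}\min\{1,2\sqrt n\,t/l_n\},\qquad\tau(\theta)=\theta+\omega(\|\theta-\theta^*\|)\,u .
$$
Then $\tau$ is continuously differentiable with $\|D\tau-\mathrm{Id}\|\le1/2$, so the model lies in $\mathcal M_q$. The function $\omega_n(t)=\sqrt n\,\omega(t/\sqrt n)$ is nondecreasing and $1/2$-Lipschitz, and $\omega_n(l_n)\ge\sqrt{l_n}/2$.

Fix $L$. Suppose that $\|\Delta_n\|\le L$ and that $\xi$ is a critical point in local coordinates with $\|\xi\|\le L$. Constants below may depend on $L$. The first coordinate of the fixed point equation is
$$
\int_{\Theta_n-\xi}y_1e^{-U(y)}dy=0,\qquad U(y)=\frac\alpha2\big\|\xi+y+\omega_n(\|\xi+y\|)u-\Delta_n\big\|^2+\frac{\|y\|^2}{2\sigma^2}.
$$
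Let $y'$ be $y$ with its first coordinate negated. On the domain of integration,
$$
U(y)-U(y')=\alpha\big(2y_1\omega_n(\|y\|)+O(1+\|y\|)\big),\qquad c\frac{\|y\|^2}{l_n^2}-C\le U(y)\le C\frac{\|y\|^2}{l_n^2}+C .
$$
Let $S$ be the part of the domain where $y_1>0$. For large $n$, the reflection of $S$ also lies in the domain, because the center of $\Theta_n$ is $-\sqrt nu/2$. Moreover $S$ contains the half annulus $\{l_n\le\|y\|\le2l_n,\ y_1>0\}$. The rest of the domain has $y_1\le0$, so the mean value theorem gives
$$
0\le\int_Sy_1\big(e^{-U(y)}-e^{-U(y')}\big)dy\le-\alpha\,l_n^{d+2}\big(c\,\omega_n(l_n)-C\big).
$$
This is impossible for large $n$. Since $L$ is arbitrary and $\Delta_n=O_P(1)$, the result follows. ∎

If any condition of Theorem 4.1 fails, then either (iv) fails or one of (A), (B), (C) holds. This completes the proof of Theorem 4.1.

### 5.6. A Density with a Pole.

The threshold $\alpha_*$ is also visible in an elementary family. Let
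$$
g(x)\propto\|x\|^{-\gamma}e^{-\|x\|^2/2},\qquad 0<\gamma<d-q.
$$
Its location family lies in $\mathcal M_q$. The likelihood is unbounded near each observation. Once an observation falls in $\operatorname{int}\Theta$, maximum likelihood degenerates and the ordinary Moreau envelope is identically $-\infty$. The viscous envelope is also $-\infty$ when $\alpha\ge d/\gamma$, and $d/\gamma$ decreases to $\alpha_*$ as $\gamma$ increases to $d-q$.

In contrast, take $\varepsilon_n=(1-q/d)/n$ and a large fixed $\lambda$. By Theorem 3.1, with probability tending to one the envelope has a single critical point, and proximal descent converges to it from every start. That point is an efficient estimator.

## Appendix A. Proofs.

We use four standard inequalities. Note that $q\alpha_*=qd/(d-q)$ is the Sobolev exponent.

1. *Sobolev* [7, Theorem 7.10]. For compactly supported $v\in W^{1,q}(\mathbb R^d)$, we have $\|v\|_{q\alpha_*}\le C\|\nabla v\|_q$.
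2. *Hardy–Littlewood–Sobolev* [17, Chapter V]. The potential $\mathcal Iv(x)=\int v(y)\|x-y\|^{1-d}dy$ satisfies $\|\mathcal Iv\|_{q\alpha_*}\le C\|v\|_q$.
3. *Potential estimate* [7, Lemma 7.16]. If $v\in W^{1,1}(Q)$ has mean $v_Q$ on a cube $Q$, then $|v-v_Q|\le C\,\mathcal I(\|\nabla v\|1_Q)$ almost everywhere on $Q$. The constant depends only on $d$.
4. *Cheeger* [4]. For a log-concave probability measure $\varrho$ with a density, there is $C$ such that $\int|v|\,d\varrho\le C\int\|\nabla v\|\,d\varrho$ whenever $v\in W^{1,1}_{\rm loc}$ has median zero.

*Proof of Lemma 2.2.* Put $\eta=\int FB^q$, which we may assume finite, and let $\mathcal E=\{|F-V|>\delta\}$. We first bound the volume of $\mathcal E$.

Let $U=\min\{F,K+1\}$. Then $\mathcal E=\{|U-V|>\delta\}$. We have $\|\nabla U\|\le A'+B'$, where $A'=FA1\{F\le K+1\}$ and $B'=FB1\{F\le K+1\}$. These satisfy $\int A'^{2d}\le C$ and $\int B'^q\le C\eta$.

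Partition $\mathbb R^d$ into cubes $Q$ of side $r$. By the potential estimate and Hölder's inequality, almost everywhere on $Q$,
$$
|U-U_Q|\le Cr^{1/2}+C\,\mathcal IB' .
$$
Since $|U-V|\le(K+1)\min\{|F-V|,1\}$ and $V$ is Lipschitz, we also have $|U_Q-V|\le Cr^{-d}\delta'+Cr$ on $Q$. Choose $r$ and then $\delta'$ small enough that
$$
|U-V|\le\delta/2+C\,\mathcal IB' .
$$
The Hardy–Littlewood–Sobolev and Markov inequalities give $|\mathcal E|\le C\eta^{\alpha_*}$.

We next bound $X=\|F1_{\mathcal E}\|_{\alpha_*}$. The function $v=(F^{1/q}-(K+1)^{1/q})_+$ has compact support and satisfies $\|\nabla v\|\le F^{1/q}(A+B)1_{\mathcal E}$. In particular it lies in $W^{1,q}$. Since $F\le C(v^q+1)$, the Sobolev inequality gives
$$
X\le C\|v\|_{q\alpha_*}^q+C|\mathcal E|^{1/\alpha_*}\le C\eta+C\int_{\mathcal E}FA^q<\infty .
$$
Two applications of Hölder's inequality give
$$
\int_{\mathcal E}FA^q\le\Big(\int FA^d\Big)^{q/d}\Big(\int_{\mathcal E}F\Big)^{1-q/d}\le C\big(X|\mathcal E|^{q/d}\big)^{1-q/d}\le CX^{1-q/d}\eta^{q/d}.
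$$
Young's inequality now yields $X\le C\eta$. The result follows because $(|F-V|-\delta)_+\le(F+K)1_{\mathcal E}$. ∎

*Proof of Lemma 4.3.* Let $\chi$ and $\Theta'$ be as in the proof of Theorem 2.1, and put $A_\theta=\{p_\theta<p_{\theta^*}/2\}$. On $A_\theta$ we have $s_{\theta^*}\le4|s_\theta-s_{\theta^*}|$. Thus, for $\theta\in\Theta'$,
$$
P_\theta(A_\theta)\le P_{\theta^*}(A_\theta)\le16\int_{A_\theta}(s_\theta-s_{\theta^*})^2d\mu\le C\|\theta-\theta^*\|^2.\tag{A.1}
$$
As $\theta\to\theta^*$, this implies $E_{\theta^*}[\|\dot\ell_{\theta^*}\|^2;A_\theta]\to0$. Differentiability at $\theta^*$ then shows that the integral in (A.1) is $o(\|\theta-\theta^*\|^2)$. By (1.1), the function
$$
\eta(\theta)=E_\theta\big[\|\dot\ell_\theta\|^q;A_\theta\big]+P_{\theta^*}(A_\theta)
$$
is bounded on $\Theta'$ and tends to zero at $\theta^*$.

Let $\varrho$ be the probability measure with density proportional to $e^{-\|y\|}$. Suppose that $v\in W^{1,q}$ has compact support, $0\le v\le1$, and $\varrho(v>0)\le1/2$. Cheeger's inequality for $v^q$, followed by Hölder's inequality, gives $\int v^qd\varrho\le C\int\|\nabla v\|^qd\varrho$. Apply the Sobolev inequality to $ve^{-\|y\|/q}$ and use $\varphi_1(y)\le Ce^{-\alpha_*\|y\|}$. We obtain
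$$
\Big(\int_{\{v=1\}}\varphi_1\Big)^{1/\alpha_*}\le C\int\|\nabla v\|^qd\varrho.\tag{A.2}
$$

Let $\zeta$ equal one on $[0,1/4]$, vanish on $[1/2,\infty)$, and be linear in between. With $\theta(y)=\theta^*+(\xi+\sigma y)/\sqrt n$, define
$$
v_i(y)=\chi(\theta(y))\,\zeta\big(p_{\theta(y)}(X_i)/p_{\theta^*}(X_i)\big).
$$
In the next two displays, integrals involving $\theta(y)$ are restricted to $\theta(y)\in\Theta'$. By Markov's inequality, (A.1), the sentences following it, and dominated convergence,
$$
P\big(\varrho(v_i>0)>1/2\text{ for some }i\big)\le2n\int P_{\theta^*}(A_{\theta(y)})\,d\varrho\to0 .
$$
By (2.1) for a single observation, the chain rule, and a change of measure,
$$
E\sum_{i=1}^n\int\|\nabla v_i\|^qd\varrho\le Cn\Big(\frac\sigma{\sqrt n}\Big)^q\int\eta(\theta(y))\,d\varrho=o(\sigma^qr_n^{d-q}).
$$
If $\xi+\sigma y\in\mathcal H_n$, then $v_i(y)=1$ for some $i$. The function $t\mapsto t^{1/\alpha_*}$ is subadditive, so summing (A.2) over $i$ proves the first assertion.

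For the second assertion, fix $h\in\Theta_n$. Put $u_i=p_{\theta_h}(X_i)/p_{\theta^*}(X_i)$ and $W_i=\sqrt{u_i}-1$. Let $U_i$ be $\log u_i$ clipped to $[-\log4,\log4]$. Then
$$
|U_i|\le C|W_i|,\qquad|U_i-2W_i|\le CW_i^2 .
$$
Both $|EW_i|$ and $EW_i^2$ are at most $\|s_{\theta_h}-s_{\theta^*}\|_2^2\le C\|h\|^2/n$. Hence $E(\sum_iU_i)^2\le C(1+\|h\|^4)$.

Off $\mathcal H_n$ we have $\log Z_n(h)\ge\sum_iU_i$. It follows that
$$
\Xi_n(h)=\big(\log(G_n(h)/Z_n(h))\big)_+1_{\Theta_n\setminus\mathcal H_n}(h)
$$
satisfies $E\,\Xi_n(h)^2\le C(1+\|h\|^4)$. For each $y$, Theorem 1.1 shows that $\Xi_n(\xi+\sigma_ny)$ tends to zero in probability. By the second moment bound it also tends to zero in mean. Dominated convergence gives $E\int\Xi_n(\xi+\sigma_ny)\varphi_1(y)\,dy\to0$, which proves the second assertion. ∎
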